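\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\allowdisplaybreaks

\title{Estimating Overflow Probabilities of Any Fixed Semimartingale Reflecting Brownian Motion in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the probability $p_n$ that the sum of the coordinates of a $d$-dimensional semimartingale reflecting Brownian motion (SRBM) reaches $n$ before the process returns to a neighborhood of the origin. The data are fixed, the covariance matrix is nonsingular, and the reflection matrix is completely-$\mathcal S$. We assume neither stability nor the existence of a Skorokhod map. We show that, for some $\eta>0$, an Euler discretization with step $\Delta$ has relative bias $O(n^d\Delta^\eta)$ whenever this quantity is small. We then construct a splitting-type estimator with relative root mean square error $\delta$ whose cost is polynomial in $n$ and $1/\delta$, with a degree that depends on the data. For stable SRBMs of generalized Harrison--Reiman type, including those with $\mathcal M$-matrix reflection, the relative bias is $O(\sqrt{\Delta\log(1/\Delta)})$ uniformly in $n$. This proves, in a stronger form, a bias bound left open by Leder, Liu and Wang.
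\end{abstract}
\tableofcontents

\section{Introduction}

The contents of the buffers in a network cannot be negative, and the mechanism that keeps them nonnegative couples them to one another. In heavy traffic, such systems are modeled by semimartingale reflecting Brownian motions (SRBMs) in an orthant. A basic question about a network is how likely it is to overflow. This probability is typically very small, so an estimate is useful only if its \emph{relative} error is small.

Harrison and Reiman \cite{HR} constructed the SRBMs that arise from single-class networks as continuous functions of a Brownian path. Taylor and Williams \cite{TW} proved existence and uniqueness in law for every completely-$\mathcal S$ reflection matrix, a condition that is also necessary \cite{RW}. In this larger class, which is needed for multiclass networks, there may be no Skorokhod map, and even pathwise uniqueness can fail \cite{BB24}. Dupuis and Williams \cite{DW} showed that an SRBM is positive recurrent if all of its fluid paths converge to the origin. Bramson \cite{Br} showed that the converse is false.

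Rare event simulation for SRBMs was initiated by Leder, Liu and Wang \cite{LLW}. They assume a Lipschitz Skorokhod map and fluid stability, and apply the splitting method of Dean and Dupuis \cite{DD} to an Euler discretization. The method requires a subsolution of a variational problem. For $d=2$, the explicit solution in \cite{ADH} gives a subexponential relative variance. For $d\ge3$ and $\mathcal M$-matrix reflection, their estimator improves on standard Monte Carlo, but its relative variance may still grow exponentially. They also leave open the pointwise bound
\begin{equation}\label{open}
\left|\frac{p_n^\Delta(z)}{p_n(z)}-1\right|=O(n\Delta^\eta)
\end{equation}
on the relative bias of the discretization; see equation (5.3) in the 2019 version of \cite{LLW}. The exact sampler of Blanchet and Murthy \cite{BM} also relies on the Skorokhod map, and it does not address rare events.

In this work we treat both the bias and the cost for every SRBM with nonsingular covariance. With the data held fixed, we prove three results.
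\begin{itemize}
\item The bound \eqref{open} holds for some $\eta>0$ when $n\Delta^\eta\to0$, for every completely-$\mathcal S$ matrix and every drift (Theorem \ref{th:bias}).
\item In the same generality, $p_n(z)$ can be estimated to relative accuracy $\delta$ at a cost polynomial in $n$ and $1/\delta$. No subsolution is needed (Theorem \ref{th:alg}).
\item For stable SRBMs of generalized Harrison--Reiman type, a class that contains the one for which \eqref{open} was posed, \eqref{open} holds for every $\eta<1/2$ \emph{without the factor $n$}. One step size therefore serves all overflow levels (Theorem \ref{th:unif}).
\end{itemize}

There are two obstacles in the general case. We cannot compare the SRBM with its discretization path by path. We also have no polynomial bound on the duration of an excursion, so errors cannot be summed over time. We sum them over space instead. The key point is that where the process spends a long time, the overflow probability is correspondingly flat (Proposition \ref{prop:robust}).

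Several ideas come from earlier work. Proposition \ref{prop:robust} is a continuous-state analogue of the entrywise perturbation bounds for finite Markov chains of O'Cinneide \cite{OC}. Our Harnack inequality uses the box method of Bass and Burdzy \cite{BB90}; a Harnack inequality in the quadrant appears in \cite{BB24}. Weak convergence of the Euler scheme follows from the invariance principle of Williams \cite{W98}. We obtain a rate by making quantitative the two ingredients of the uniqueness proof in \cite{TW}, namely induction on the dimension and loss of memory at the corner. The estimator combines the splitting and merging of \cite{HK} with the reuse of short trajectories, as in milestoning \cite{FE}. It may also be viewed as a sampled Markov chain approximation \cite{KD}.

Section \ref{sec:PF} defines the process and the rare event. Section \ref{sec:Euler} states the results on discretization, and Section \ref{sec:alg} presents the algorithm. Section \ref{sec:disc} discusses limitations, and Section \ref{sec:proofs} contains the proofs.

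We write $S=\RR^d_+$ and $L=\{1,\dots,d\}$. The Euclidean norm is $|x|$, and $\|x\|=\sum_i x_i$ is called the \emph{level} of $x\in S$. For $K\subset L$, $x_K$ and $R_{KK}$ denote the corresponding subvector and submatrix. The $i$th column of $R$ is $R_i$.

\section{Problem formulation}\label{sec:PF}

A matrix is completely-$\mathcal S$ if for each principal submatrix $G$ there is $v\ge0$ with $Gv>0$. Throughout, $\theta\in\RR^d$ is arbitrary, $\Sigma$ is positive definite, and $R$ is completely-$\mathcal S$.

\begin{definition}[SRBM]
An SRBM with data $(\theta,\Sigma,R)$ is a continuous adapted process with values in $S$ of the form
\begin{equation}\label{srbm}
Z(t)=z+X(t)+\theta t+RY(t).
\end{equation}
Here $X$ is a driftless Brownian motion for the underlying filtration, with covariance $\Sigma$ and $X(0)=0$. Each $Y_i$ is continuous, adapted and nondecreasing, starts at $0$, and increases only when $Z_i=0$.
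\end{definition}

By \cite[Theorem 1.3]{TW}, the pair $(Z,Y)$ exists and is unique in law, and $Z$ is strong Markov. Fix $\epsilon\in(0,1)$ and let
\[
A=\{x\in S:\|x\|\le\epsilon\},\qquad B_n=\{x\in S:\|x\|\ge n\},\qquad O_n=S\setminus(A\cup B_n).
\]
The probability of interest is
\[
p_n(z)=\PP_z(Z\text{ enters }B_n\text{ before }A).
\]
This is the probability studied in \cite{LLW}, written without the large deviation scaling. In the theorems, $z$ is fixed with $\|z\|>\epsilon$, and $n$ ranges over the integers $n\ge\max(5,\|z\|+1)$.

The next assumption is used only in Theorem \ref{th:unif}.

\begin{assumption}\label{ass}\hfill
\begin{itemize}
\item[\rm(i)] After its columns are multiplied by suitable positive numbers, $R=I-Q$, where the matrix $|Q|=(|Q_{ij}|)$ has spectral radius less than $1$.
\item[\rm(ii)] Every fluid path, that is, every solution of \eqref{srbm} with $X\equiv0$, converges to $0$.
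\end{itemize}
\end{assumption}

Assumption \ref{ass} holds if $R$ is a nonsingular $\mathcal M$-matrix and $\theta<0$, which is the hypothesis of the discretization results in \cite{LLW}.

\section{Discrete approximation for SRBMs}\label{sec:Euler}

Let $1/\Delta\in\NN$. The Euler scheme starts at $Z^\Delta(0)=z$, is constant between the grid times $k\Delta$, and satisfies
\begin{equation}\label{euler}
\begin{gathered}
Z^\Delta(k\Delta)=Z^\Delta((k-1)\Delta)+X(k\Delta)-X((k-1)\Delta)+\theta\Delta+Ry_k,\\
Z^\Delta(k\Delta)\ge0,\qquad y_k\ge0,\qquad \langle y_k,Z^\Delta(k\Delta)\rangle=0 .
\end{gathered}
\end{equation}
Each step is a linear complementarity problem. It has a solution because $R$ is completely-$\mathcal S$ \cite{Co}, but it may have several. We fix any Borel rule that selects a solution of each such problem. Let $Y^\Delta(k\Delta)=y_1+\dots+y_k$, and let $p^\Delta_n(z)$ be the probability that $Z^\Delta$ enters $B_n$ before $A$.

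\begin{theorem}\label{th:bias}
There are $\eta,c,C>0$, depending only on $(\theta,\Sigma,R,\epsilon,z)$, such that for every selection rule,
\[
\left|\frac{p^\Delta_n(z)}{p_n(z)}-1\right|\le Cn^d\Delta^\eta\qquad\text{whenever }n^d\Delta^\eta\le c .
\]
\end{theorem}

Since $n^d\Delta^\eta=(n\Delta^{\eta/d})^d$, this gives \eqref{open} with exponent $\eta/d$. Under Assumption \ref{ass}, the bias does not grow with $n$ at all.

\begin{theorem}\label{th:unif}
Under Assumption \ref{ass} there are $C,\Delta_0>0$, depending only on $(\theta,\Sigma,R,\epsilon,z)$, such that for $\Delta\le\Delta_0$,
\[
\sup_n\left|\frac{p^\Delta_n(z)}{p_n(z)}-1\right|\le C\sqrt{\Delta\log(1/\Delta)} .
\]
\end{theorem}

This rate is optimal up to the logarithm, since already for $d=1$ the error is in general of order $\sqrt\Delta$ \cite{Si}.

\section{A splitting algorithm for general SRBMs}\label{sec:alg}

\subsection{Splitting with merging and recycling}

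Each particle is split into $N$ offspring, which run for one unit of time. Offspring that end near the same lattice point are merged. Every generation reuses the same trajectories, so all generations can be summed by solving one linear system.

Let $S_0=\{z\}\cup(O_n\cap(\Delta/d)\mathbb Z^d)$, let $M$ be its cardinality, and let $N=M^3/\Delta^2$. To \emph{round} a point $x\in O_n$, round each coordinate to a multiple of $\Delta/d$, upward if $\|x\|\le n-2$ and downward otherwise. The result lies in $S_0$, within distance $\Delta$ of $x$. One run of the algorithm is as follows.
\begin{itemize}
\item From each $x\in S_0$, run $N$ independent copies of $Z^\Delta$. Stop each at time $1$, or earlier if it enters $A\cup B_n$.
\item Round the endpoints that lie in $O_n$. For $y\in S_0\cup\{A,B_n\}$, let $\tilde P(x,y)$ be the fraction of the copies started at $x$ that end at $y$.
\item Solve $s(x)=\tilde P(x,B_n)+\sum_{y\in S_0}\tilde P(x,y)s(y)$, $x\in S_0$, and return $s(z)$. Return $0$ if the system is singular.
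\end{itemize}
The estimator $s_n$ is the median of $J$ independent runs.

\subsection{Estimation of rare event probabilities}

We measure cost by the number of operations on real numbers and of Gaussian draws. A step of \eqref{euler} has bounded cost, because one can test the $2^d$ possible supports of $y_k$ in turn.

\begin{theorem}\label{th:alg}
There are $\eta,C_0,C>0$, depending only on $(\theta,\Sigma,R,\epsilon,z)$, with the following property. For $\delta\in(0,1)$, take
\[
1/\Delta=\big\lceil (C_0n^d/\delta)^{1/\eta}\big\rceil,\qquad J=2\big\lceil C_0(n+\log(1/\delta))\big\rceil+1 .
\]
Then $\EE[(s_n/p_n(z)-1)^2]\le\delta^2$, and the cost of computing $s_n$ is at most $C(n/\delta)^C$.
\end{theorem}

The error is measured against the probability for the SRBM itself, so it includes the discretization bias.

\section{Discussion}\label{sec:disc}

Theorems \ref{th:bias} and \ref{th:alg} cover all positive recurrent SRBMs with nonsingular covariance, including those with divergent fluid paths, as well as null recurrent and transient ones. They are complexity results. We have not computed $\eta$ or the constants, the degree of our cost bound grows with $d$, and we do not claim that the algorithm is practical as it stands. Theorem \ref{th:unif} applies to any estimator of $p^\Delta_n(z)$, and in particular it controls the bias term in the error analysis of \cite{LLW}. We do not know whether its logarithm can be removed, or whether a bias bound uniform in $n$ holds for all completely-$\mathcal S$ matrices.

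\section{Proofs}\label{sec:proofs}

The positive constants $c,C$ may change from line to line and depend only on $(\theta,\Sigma,R,\epsilon)$. We write $C_z$ when they also depend on $z$. In Section \ref{sec:prel} they are uniform over bounded sets of drifts. We may assume that $\Delta$ is small.

\subsection{Regularity up to the boundary}\label{sec:prel}

For $K\subset L$, let $S^K=\{x\in\RR^d:x_K\ge0\}$, and let $U(x,r)$ be the open ball in $S^K$. The \emph{$K$-process} is the solution of \eqref{srbm} in $S^K$ with $Y_i\equiv0$ for $i\notin K$. A \emph{$K$-scheme} is the corresponding version of \eqref{euler}, with an arbitrary adapted choice of the $y_k$. In $S^K$ the level of $x$ is $\sum_{i\in K}x_i$, and the \emph{slab} $(a,b)$ is the set of points whose level lies in $(a,b)$.

The $K$-process is unique in law and strong Markov. Indeed, $Z_K$ is an SRBM, and $X_{L\setminus K}$ is a linear function of $X_K$ plus an independent Brownian motion $W$. The process $X_K$ remains a Brownian motion if the whole path of $W$ is revealed at time $0$. By uniqueness, $(Z_K,Y_K)$ is therefore independent of $W$. It also follows that, until it hits $\{x_j=0\}$, the $K$-process has the law of the $(K\setminus\{j\})$-process.

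We use the oscillation inequality \cite[Theorem 5.1]{W98}: on any interval, the oscillations of $Z$ and $Y$ are at most $C$ times that of $X(t)+\theta t$. The same holds for $K$-schemes between grid times. In particular, for both,
\begin{equation}\label{osc}
\PP_x\Big(\sup_{s\le t}|Z(s)-x|>r\Big)\le Ce^{-cr^2/t},\qquad t\le2 .
\end{equation}

Let $O$ be relatively open in $S^K$, with exit time $\tau_O$. A bounded Borel function $u$ is \emph{caloric} on $[t_0,t_1]\times O$ if $u(t,x)=\EE_xu(t-\sigma,Z(\sigma))$ there, for all stopping times $\sigma\le(t-t_0)\wedge\tau_O$. An example is $\EE_xf(Z(t\wedge\tau_O))$. A caloric function that does not depend on $t$ is \emph{harmonic}.

\begin{lemma}\label{lem:H}
There is $\alpha\in(0,1]$ such that the following hold for $0<r\le1$.
\begin{itemize}
\item[\rm(i)] If $u\ge0$ is caloric on $[t-r^2,t+r^2]\times U(x,4r)$ and $|x-x'|\le r$, then $u(t,x)\le Cu(t+r^2,x')$.
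\item[\rm(ii)] If $u$ is caloric and bounded by $1$ on $[t-r^2,t]\times U(x,r)$, then $|u(t,x)-u(t,x')|\le C(|x-x'|/r)^\alpha$ for $x'\in U(x,r)$.
\item[\rm(iii)] Let $\tau$ be the exit time from the slab $(a,b)$, where $a\ge r$. If the level of $x$ is within $\delta$ of $a$ or $b$, then
\[
\PP_x\Big(\tau>r^2\text{ or }\sup_{s\le\tau}|Z(s)-x|>r\Big)\le C(\delta/r)^\alpha .
\]
\end{itemize}
\end{lemma}

We will often iterate (i). Suppose that the segment from $y$ to $x$ has length at most $kr$ and that its $4r$-neighborhood lies in $O$. Then
\[
u(t,y)\le C^ku(t+kr^2,x)\qquad (t\ge r^2)
\]
for nonnegative $u$ that are caloric in $O$ at all positive times. Now consider $u(t,x)=\PP_x(Z(t)\in U(y,r),\,t<\tau_O)$. By \eqref{osc}, $u(r^2/m^2,y)\ge1/2$ for a large constant integer $m$. Iterating (i) with radius $r/m$ gives
\[
\PP_x\big(Z(kr^2)\in U(y,r),\ kr^2<\tau_O\big)\ge c^k .
\]
We refer to this consequence of (i) as \emph{steering}.

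\begin{proof}
(i) By Brownian scaling, which multiplies the drift by $r$, we may take $r=1$. Call $\min_{i\in K}x_i$ the depth of $x$, and let $T_\delta$ be the first time at which the depth is at least $\delta$. Apply It\^o's formula to $F(Z_i)$, where $F(0)=F'(0)=0$ and $F''=1_{[0,\delta]}$. Since $0\le F'\le\delta$, the oscillation inequality gives
\[
\EE\int_0^t1\{Z_i(s)\le\delta\}\,ds\le C\delta\sqrt t,\qquad t\le1 .
\]
Thus $\PP(T_\delta>t)\le C\delta/\sqrt t$ from every starting point. Iterating over intervals of length $C\delta^2$ and using \eqref{osc}, we obtain, for $\delta\le a\le1$,
\begin{equation}\label{depth}
\PP_x\Big(T_\delta>a\delta\text{ or }\sup_{s\le T_\delta}|Z(s)-x|\ge a\Big)\le Ce^{-ca/\delta}.
\end{equation}

Away from the faces, $u$ solves a heat equation with constant coefficients, so the classical Harnack inequality \cite{Mo} applies. The convex set $U(x,4)$ contains a Euclidean ball of radius $c$ centered within distance $1$ of $x$. Let $w,w'\in U(x,2)$ have depths at least $\delta,\delta'\le1$. They are joined through this ball by a Harnack chain of length $O(1+\log(1/(\delta\delta')))$. Hence
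\[
u(s,w)\le C(\delta\delta')^{-C}u(s',w'),\qquad s\in[t-\tfrac14,t],\quad s'\in[t+\tfrac34,t+1].
\]
Start the process at $(t+1,x')$, and apply \eqref{depth} with $a=1/2$ and a small constant $\delta'$. This gives $u(s,w)\le C\delta^{-C}u(t+1,x')$.

Now run the process from $(t,x)$ in stages $k=1,2,\dots$. Stage $k$ succeeds if depth $4^{-k}$ is reached. It fails if, before that, time $8^{-k}$ elapses or the process moves a distance $2^{-k}$. Stop at the first success. The total time is at most $1/7$, and the total displacement is at most $1$. By \eqref{depth}, stage $k$ is started with probability at most $Ce^{-c2^k}$. Therefore
\[
u(t,x)\le\sum_{k\ge1}Ce^{-c2^k}4^{Ck}u(t+1,x')\le Cu(t+1,x').
\]

(ii) Apply (i) to $\sup u-u$ and to $u-\inf u$, with $(t-r^2/16,x)$ as the earlier point. The oscillation of $u$ on the cylinder shrinks by a factor $1-c$ when $r$ is replaced by $r/8$. Now iterate.

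(iii) Suppose that the level of $x'$ is within $\rho\le r/2$ of $a$ or $b$. Rescaling $x'_K$ gives a point $y$ with $|y-x'|\le2\rho$ such that $U(y,\rho/d)$ misses the slab. By steering, there is a constant $m\ge1$ such that, with probability at least $c$, the process from $x'$ leaves the slab before time $m\rho^2$ and before it has moved a distance $m\rho$. Apply this successively with $\rho=(2dm)^j\delta$, $j=0,1,\dots$, for as long as $\rho\le cr$. There are at least $c\log(r/\delta)-C$ such trials.
\end{proof}

\subsection{Proofs for Section \ref{sec:Euler}}

\subsubsection{The error over a bounded time}

\begin{lemma}\label{lem:weak}
There are $C,\eta>0$ such that the following hold for every $K\subset L$. Let the $K$-process and a $K$-scheme have the same starting point, and let $f$ be bounded by $1$ and $1$-Lipschitz.
\begin{itemize}
\item[\rm(a)] For grid times $t\le1$, $|\EE f(Z^\Delta(t))-\EE f(Z(t))|\le C\Delta^\eta$.
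\item[\rm(b)] Let $K\neq\emptyset$ and $\Delta^\eta\le a<b\le\infty$. Let $\tau,\tau^\Delta$ be the exit times from the slab $(a,b)$. For grid times $t\le2$,
\[
\big|\EE f(t\wedge\tau^\Delta,Z^\Delta(t\wedge\tau^\Delta))-\EE f(t\wedge\tau,Z(t\wedge\tau))\big|\le C\Delta^\eta .
\]
\end{itemize}
\end{lemma}

Each bound extends, with a smaller $\eta$, to bounded H\"older functions of a fixed order, by approximation with Lipschitz functions. Each can also be applied conditionally at a grid-valued stopping time, because arbitrary adapted selections are allowed.

\begin{proof}
We use induction on $K$. Part (a) is trivial for $K=\emptyset$. If $K$ has one element, both processes are given by the one-dimensional reflection formula, and (a) follows from the modulus of continuity of $X$. Assume (a) for all proper subsets of $K$. Step 1 proves (b). Steps 2--4 prove (a) when $K$ has at least two elements.

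\emph{Step 1: away from the corner.} Let $\eta_0\le1$ be the exponent that the induction hypothesis gives for $\alpha$-H\"older functions. Put $\delta=\Delta^{\eta_0/6}$, suppose that $a\ge\sqrt\delta$, and choose a grid time $s\in[\delta^3,2\delta^3]$. Let $\tau^+$ be the exit time from the slab $(a-\delta,b+\delta)$, and set
\[
u(t',x)=\EE_xf(t'+\sigma,Z(\sigma)),\qquad\sigma=(t-t')\wedge\tau^+ .
\]
After time reversal, $u$ is caloric in this larger slab. By Lemma \ref{lem:H}(iii) with $r=\sqrt\delta/2$, and by \eqref{osc},
\begin{equation}\label{uf}
|u(t',x)-f(t',x)|\le C\delta^{\alpha/2}
\end{equation}
if $x$ is within $\delta$ of the complement of the slab $(a,b)$, or if $t-t'\le2s$. Hence the second expectation in (b) equals $u(0,Z(0))+O(\delta^{\alpha/2})$.

Let $x$ lie in the slab $(a,b)$, and let $t'\le t-2s$. Some $j\in K$ has $x_j\ge\sqrt\delta/d$. Except with probability $Ce^{-c/\delta}$, both processes started at $x$ stay in $U(x,\delta/(4d))$ up to time $s$. There they agree with the $(K\setminus\{j\})$-process and with a $(K\setminus\{j\})$-scheme. By Lemma \ref{lem:H}(ii), $u(t'+s,\cdot)$ has H\"older constant at most $Cs^{-1/2}$ on this ball. Extend it from the ball to $\RR^d$ with the same bounds. The induction hypothesis then gives
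\[
|\EE_xu(t'+s,Z^\Delta(s))-u(t',x)|\le Cs^{-1/2}\Delta^{\eta_0}+Ce^{-c/\delta}\le Cs\delta .
\]
Let $\nu$ be the first multiple of $s$ that is at least $\tau^\Delta$ or exceeds $t-2s$. Summing over at most $2/s$ blocks, we get $\EE u(\nu,Z^\Delta(\nu))=u(0,Z(0))+O(\delta)$.

We have $|\nu-t\wedge\tau^\Delta|\le2s$. Except with probability $Cs^{-1}e^{-c/\delta}$, the scheme oscillates by less than $\delta$ on every subinterval of $[0,t]$ of length $2s$. By \eqref{uf}, the first expectation in (b) also equals $u(0,Z(0))+O(\delta^{\alpha/2})$. This proves (b).

For the remaining steps, put $r=\Delta^{1/m_2}$ and $\rho=r^{m_1}$. The constant $m_1\ge2$ will be chosen large, and then $m_2$ much larger. The transpose of a completely-$\mathcal S$ matrix is completely-$\mathcal S$ \cite{RW}, so there is $v>0$ with $R_{KK}^Tv>0$.

\emph{Step 2: time spent near the corner.} Let
\[
\varrho(x)=(r^2+x_K^T\Sigma_{KK}^{-1}x_K)^{1/2},\qquad\varphi(x)=\langle v,x_K\rangle+c_0\varrho(x).
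\]
Here $c_0>0$ is independent of $r$, and so small that $\langle R_i,\nabla\varphi\rangle\ge0$ on $\RR^d$ for $i\in K$. Since $K$ has at least two elements, $\operatorname{tr}(\Sigma\nabla^2\varrho)\ge1/\varrho$. On $S^K$ we have $\varphi\ge c_0\varrho$. Hence $F=(\varphi^+)^\beta$ satisfies
\[
\operatorname{tr}(\Sigma\nabla^2F)\ge\beta\varphi^{\beta-2}\big(c_0^2-C(1-\beta)\big)\ge c\varphi^{\beta-2}\quad\text{on }S^K,
\]
for a constant $\beta<1$ close to $1$. Also $|\nabla F|\le C\varphi^{\beta-1}$, and the third derivatives of $F$ are $O(r^{-3})$ within distance $cr$ of $S^K$.

The push $Ry_k$ cannot decrease $F$. Since $\Delta\le r^6$, Taylor's formula for the Gaussian increment gives
\[
\EE_xF(Z^\Delta(\Delta))-F(x)\ge\Delta\big(c\varphi(x)^{\beta-2}-C\big).
\]
The function $F$ is $\beta$-H\"older uniformly in $r$, so its expected increase over $[0,2]$ is at most $C$. Hence the expected time in $[0,2]$ that the scheme spends below level $r$ is at most $Cr^{2-\beta}$.

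\emph{Step 3: loss of memory.} For either process, let $\sigma$ be the first time at which the level is at least $r$. Pushes increase $\langle v,Z_K\rangle$, so in each time interval of length about $r^2$ this level is reached with conditional probability at least $c$. Hence
\begin{equation}\label{sigma}
\PP(\sigma>t)\le Ce^{-ct/r^2}.
\end{equation}
Let $\psi$ be a function of $x_K$ that is bounded by $1$ and $(\alpha/2)$-H\"older with constant $C$. We claim that there is a number $c_\psi$ such that, for both processes and all starting points of level at most $\rho$,
\begin{equation}\label{memory}
|\EE\psi(Z(\sigma))-c_\psi|\le Cr .
\end{equation}

Let $q(x)$ be the probability that the $K$-process leaves the slab $(\rho,r)$ at the top. Let $w(x)$ be the expectation of $\psi$ at the exit point, restricted to that event. For $4\rho\le s\le r$, let $l(s)$ and $\bar l(s)$ be the infimum and supremum of $w/q$ over the levels in $(\rho,s]$. The functions $q$, $w-l(s)q$ and $\bar l(s)q-w$ are nonnegative and harmonic in the slab $(\rho,s)$. By Lemma \ref{lem:H}(i), each varies by at most a factor $C$ on level $s/2$. So the oscillation of $w/q$ on that level is at most $(1-c)(\bar l(s)-l(s))$. By the strong Markov property, the values of $w/q$ below that level lie between its extremes on that level. Iterating, and taking $m_1$ large, we find $c_\psi\in[-1,1]$ with
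\[
|w-c_\psi q|\le Crq\qquad\text{on the levels in }[2\rho,4\rho].
\]

Steering through dyadic scales gives $q\ge\rho^C$ on these levels. Apply (b) with $t=1$ to a Lipschitz cutoff separating the two ends of the slab, and to its product with $\psi$. Together with \eqref{sigma}, this shows that the analogues of $q$ and $w$ for the scheme differ from $q$ and $w$ by at most $r\rho^C$, if $m_2$ is large. So the last display also holds for the scheme.

Start an \emph{attempt} whenever the level reaches at least $2\rho$ after having been at most $\rho$, and end it on exit from the slab $(\rho,r)$. Up to time $\sigma$, exactly one attempt ends at the top. Summing the last display over the attempts gives \eqref{memory}, apart from attempts of the scheme that start above level $4\rho$. The expected number of those is at most $C\Delta^{-1}e^{-c\rho^2/\Delta}\le r$. This proves the claim.

\emph{Step 4: telescoping.} Let $u(s,x)=\EE_xf(Z(t-s))$. It is $1$-Lipschitz in $x_{L\setminus K}$ by translation invariance, and $(1/2)$-H\"older in $s$ by \eqref{osc}. It is also $(\alpha/2)$-H\"older in $x$: use Lemma \ref{lem:H}(ii) if $t-s\ge|x-x'|$, and \eqref{osc} otherwise.

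Cut the path of the scheme into \emph{upcrossings}, from level at most $\rho$ to level at least $r$, and the intervals between them. By (b) for the slab $(\rho,\infty)$, each interval of the second kind changes the conditional expectation of $u(s,Z^\Delta(s))$ by at most $Cr$.

Consider an upcrossing that starts at $(s,x)$ with $s<t$. Let $\sigma$ be its duration, let $\sigma'=\sigma\wedge(t-s)$, and let $\psi(y)=u(s,(y_K,x_{L\setminus K}))$. Since $u(t,\cdot)=f$ is Lipschitz, both processes started at $x$ satisfy
\[
|u(s+\sigma',Z(\sigma'))-\psi(Z(\sigma))|\le C\sqrt\sigma+C\sup_{s'\le\sigma}|Z(s')-x| .
\]
The right side has expectation at most $Cr$, by \eqref{sigma}, the oscillation inequality and Doob's inequality. For the $K$-process, $\EE u(s+\sigma',Z(\sigma'))=u(s,x)$. By \eqref{memory}, an upcrossing of the scheme therefore also contributes at most $Cr$.

With conditional probability at least $1/2$, an upcrossing lasts at least $cr^2$. By Step 2, the expected number of upcrossings started before $t$ is at most $Cr^{-\beta}$. The total error is thus at most $Cr^{1-\beta}$, which proves (a).
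\end{proof}

\subsubsection{Proof of Theorem \ref{th:bias}}

From now on $K=L$, $O=O_n$ and $\tau=\tau_O$. Let $O'=\{x\in S:\epsilon+1\le\|x\|\le n-1\}$ and
\[
Pf(x)=\EE_xf(Z(1\wedge\tau)).
\]
Let $h=p_n$, extended by $0$ on $A$ and by $1$ on $B_n$, and put
\[
h_*=\sup_{\|x\|\le\epsilon+1}h(x),\qquad g=h+h_*,\qquad\alpha'=\alpha/4 .
\]
Then $Ph=h$ and $Pg=g$. Let $\mathcal F$ be the set of bounded Borel functions on $S$ that are constant on $A$ and constant on $B_n$.

\begin{lemma}\label{lem:g}\hfill
\begin{itemize}
\item[\rm(i)] $g(x)\le Ce^{C|x-x'|}g(x')$ for all $x,x'\in S$, and $g(z)\le C_zh(z)$. In particular $p_n(z)\ge e^{-C_zn}$.
\item[\rm(ii)] If $f\in\mathcal F$ and $|f(y)|\le e^{\lambda|y-x|}$ for all $y$, then $|Pf(x)-Pf(x')|\le C_\lambda|x-x'|^{\alpha'}$ for $|x-x'|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:H}(i), the values of $h$ at points of $O'$ within unit distance are comparable. By steering, $h\ge c$ at and above level $n-1$. The strong Markov property shows that $h_*$ is the supremum of $h$ on level $\epsilon+1$. Hence $h\ge ch_*$ on that level, and therefore also above it. Below it, $h_*\le g\le2h_*$. These facts give the first bound, and also the second when $\|z\|\ge\epsilon+1$. If $\epsilon<\|z\|<\epsilon+1$, use a Harnack chain from $z$ to level $\epsilon+1$.

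(ii) By \eqref{osc}, $\EE_yf(Z(t\wedge\tau))^2\le C_\lambda$ for $t\le1$ and $|y-x|\le2$. Let $\rho=|x-x'|$, which we may assume small. If $U(x,\sqrt\rho)\subset O$, use Lemma \ref{lem:H}(ii). Otherwise both points are within $2\sqrt\rho$ of $A$, or both are within $2\sqrt\rho$ of $B_n$. By Lemma \ref{lem:H}(iii), the process from either point is absorbed in that set by time $1$, except with probability $C\rho^{\alpha/2}$. Now use the Cauchy--Schwarz inequality.
\end{proof}

Given $\lambda>0$ and $x\in O$, let $\mathcal F_x$ consist of the $f\in\mathcal F$ such that, for some number $m$,
\begin{align*}
|f(y)-m|&\le e^{\lambda|y-x|}&&(y\in S),\\
|f(y)-f(y')|&\le e^{\lambda|y-x|}|y-y'|^{\alpha'}&&(y,y'\in O,\ |y-y'|\le1).
\end{align*}
Let $S_0\subset O$ be a Borel set containing $z$. Let $\tilde P$ be a Markov kernel on $S_0\cup A\cup B_n$ that is absorbed in $A$ and in $B_n$. We call it \emph{$\kappa$-accurate} if
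\[
|\tilde Pf(x)-Pf(x)|\le\kappa\qquad\text{for all }x\in S_0,\ f\in\mathcal F_x .
\]

\begin{proposition}\label{prop:robust}
There are constants $\lambda,c>0$ such that, if $\tilde P$ is $\kappa$-accurate and $\kappa n^d\le c$, then its chain is absorbed almost surely from every state. Moreover, the probability $\tilde h(z)$ of absorption in $B_n$ satisfies
\[
|\tilde h(z)/p_n(z)-1|\le C_z\kappa n^d .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: escape rates.} A \emph{site} is a point $y\in\mathbb Z^d_+$ whose cube $y+[0,1)^d$ meets $O$. There are at most $n^d$ sites. For a site $y$, define
\[
\varphi_y(x)=1_O(x)\big(2-\max_i|x_i-y_i|\big)^+,\qquad V_y=\{\varphi_y>0\},\qquad G_y=\sum_{k\ge0}P^k\varphi_y .
\]
The function $G_y$ is bounded, because $\sup_x\EE_x\tau<\infty$ by steering. Put $e_y=1/\sup G_y\le1$ and $\gamma_y=e_yG_y$. Then
\begin{equation}\label{gamma}
0\le\gamma_y\le1,\qquad P\gamma_y=\gamma_y-e_y\varphi_y,\qquad P^k\gamma_y\ge\gamma_y-2ke_y .
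\end{equation}
Stopping the $P$-chain at its first visit to $V_y$ shows that $\sup_{V_y}\gamma_y=1$, and that
\begin{equation}\label{dom}
u\ge\big(\inf_{V_y}u\big)\gamma_y\qquad\text{whenever }u\ge0\text{ and }Pu\le u .
\end{equation}
Call $y$ \emph{inner} if $V_y\subset O'$. From any point within bounded distance of $A\cup B_n$, the chain is absorbed in one step with probability at least $c$, by steering. Hence $e_y\ge c$ if $y$ is not inner.

Since $O'$ is convex, Lemma \ref{lem:H}(i) gives, for $f\ge0$,
\begin{equation}\label{HP}
Pf(x)\le C^kP^{k+1}f(x'),\qquad x,x'\in O',\quad k\ge\max(1,|x-x'|).
\end{equation}
Let $y$ be inner. Apply \eqref{HP} to $1-\gamma_y$, with $x'\in V_y$ and $\gamma_y(x')\to1$. By \eqref{gamma},
\begin{equation}\label{escape}
1-\gamma_y(x)\le P(1-\gamma_y)(x)\le Ce^{C|x-y|}e_y,\qquad x\in O' .
\end{equation}
On levels $\epsilon+1$ and $n-1$ the middle term is at least $c$, because $\gamma_y=0$ off $O$. The segment from $y$ to a point outside $O'$ crosses one of these levels. Thus
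\begin{equation}\label{far}
Ce^{C|x-y|}e_y\ge1\qquad\text{if }x\notin O'\text{ or }y\text{ is not inner}.
\end{equation}

We also have, for all sites,
\begin{equation}\label{ee}
e_{y'}\le Ce^{C|y-y'|}e_y .
\end{equation}
If one of the two sites is not inner, this follows from \eqref{far}. If both are inner, then $P\varphi_{y'}(y')\ge c$ by steering. So \eqref{HP} gives $P^{k+1}\varphi_{y'}\ge c^k\varphi_y$ for some $k\le|y-y'|+C$, and hence $G_{y'}\ge c^kG_y$.

\emph{Step 2: a small escape rate forces flatness.} Put $b_y=g(y)e_y$. Suppose that $0\le u\le g$ and $Pu\le u$, and let $m=\inf_{V_y}u\le Cg(y)$. We claim that
\begin{equation}\label{flat}
|Pu(x)-m|\le Ce^{C|x-y|}b_y,\qquad x\in S .
\end{equation}
In the cases covered by \eqref{far}, this follows from $Pu\le g$ and Lemma \ref{lem:g}(i). So let $y$ be inner and $x\in O'$. The function $v=u-m\gamma_y$ is nonnegative by \eqref{dom}. For $x'\in V_y$, \eqref{gamma} and \eqref{escape} give
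\[
P^kv(x')\le u(x')-m+(C+2k)me_y .
\]
Let $u(x')\to m$ and use \eqref{HP}. This yields $0\le Pv(x)\le Ce^{C|x-y|}me_y$. Since $Pu-m=Pv-mP(1-\gamma_y)$, the claim follows from \eqref{escape}.

\emph{Step 3: a barrier.} Define
\[
w=\sum_yg(y)\gamma_y,\qquad\text{so that}\qquad w-Pw=\sum_yb_y\varphi_y .
\]
The function $w$ is bounded and vanishes off $O$. By \eqref{dom} and Lemma \ref{lem:g}(i), each of its terms is at most $Cg$. Hence $w\le Cn^dg$.

Fix a site $y$. By \eqref{ee}, the value of $w-Pw$ at $x$, and its local Lipschitz constant in $O$ near $x$, are at most $Ce^{C|x-y|}b_y$. Apply \eqref{flat} to $h$ and to $w/(Cn^d)$. We obtain numbers $m,m'$ with
\[
|h(x)-m|\le Ce^{C|x-y|}b_y,\qquad|w(x)-m'|\le Cn^de^{C|x-y|}b_y\qquad(x\in S).
\]
Lemma \ref{lem:g}(ii) gives the corresponding H\"older bounds for $h=Ph$ and for $Pw$, and hence for $w$ in $O$. So there are constants $\lambda$ and $C_1$ such that, for all $x\in O$ in the cube of $y$,
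\[
h/(C_1b_y)\in\mathcal F_x,\qquad w/(C_1n^db_y)\in\mathcal F_x .
\]

Suppose that $C_1\kappa n^d\le1/2$. If such an $x$ lies in $S_0$, then, because $\varphi_y(x)\ge1$,
\[
|\tilde Ph(x)-h(x)|\le C_1\kappa b_y,\qquad w(x)-\tilde Pw(x)\ge b_y/2 .
\]
Since $\min_yb_y>0$, the second inequality shows that the expected absorption time is finite. Together, the two give $|\tilde Ph-h|\le2C_1\kappa(w-\tilde Pw)$. Summing along the $\tilde P$-chain, we conclude that
\[
|\tilde h(z)-h(z)|\le2C_1\kappa w(z)\le C\kappa n^dg(z)\le C_z\kappa n^dh(z).\qedhere
\]
\end{proof}

Fix this $\lambda$. Theorem \ref{th:bias} follows from Proposition \ref{prop:robust} with $S_0=O$ and the next lemma.

\begin{lemma}\label{lem:acc}
For some $\eta>0$, the kernel $P^\Delta f(x)=\EE_xf(Z^\Delta(1\wedge\tau^\Delta))$ is $C\Delta^\eta$-accurate.
\end{lemma}

\begin{proof}
We first show that, for small $\delta$,
\begin{equation}\label{atom}
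\PP_x(|\tau-1|<2\delta)\le C\delta^{\alpha/4}.
\end{equation}
If $x$ is within $\delta^{1/4}$ of $A\cup B_n$, use Lemma \ref{lem:H}(iii). Otherwise, apply Lemma \ref{lem:H}(i) to the caloric function $u(t,y)=\PP_y(t<\tau\le t+4\delta)$. It gives $u(1-2\delta,x)\le Cu(1-2\delta+s,x)$ for $0<s\le c\sqrt\delta$. Now integrate over $s$, using $\int u(t,x)\,dt\le4\delta$.

Let $\eta_1$ be the exponent in Lemma \ref{lem:weak}(b) for $\alpha'$-H\"older functions. That lemma with $t=2$, together with \eqref{atom}, gives
\[
\PP_x(|\tau^\Delta-1|\le\delta)\le C\delta^{\alpha/4}+C\Delta^{\eta_1}/\delta .
\]

Let $f\in\mathcal F_x$. We may take $m=0$. Put $\ell=(\log(1/\Delta))^{2/3}$. By \eqref{osc}, endpoints outside $U(x,\ell)$ contribute $O(\Delta)$ for both processes. On $U(x,\ell)$ we can write $f=f_1+f_21_O$, where $f_1,f_2$ are bounded and $\alpha'$-H\"older on $S$ with constants $Ce^{\lambda\ell}$. At the stopped endpoint, $1_O$ equals $1\{\tau>1\}$. Replace this indicator by the function of $1\wedge\tau$ that rises linearly from $0$ at $1-\delta$ to $1$ at $1$, and do the same for the scheme. The two bounds above and Lemma \ref{lem:weak}(b) give
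\[
|P^\Delta f(x)-Pf(x)|\le C\Delta+Ce^{\lambda\ell}\big(\delta^{\alpha/4}+\Delta^{\eta_1}/\delta\big).
\]
Take $\delta=\Delta^{\eta_1/2}$, and note that $e^{\lambda\ell}=\Delta^{-o(1)}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:unif}}

Assumption \ref{ass} is now in force. Rescaling the columns of $R$ changes neither process, so we take $R=I-Q$. By the contraction argument of \cite{HR}, $Z$ and $Z^\Delta$ are both functions of $X$, and we drive them by the same $X$.

Let $p(x;a,b)$ be the probability that the level of $Z$, started at $x$, becomes at least $b$ before it becomes at most $a$. For small $\delta>0$ put $h^\pm=p(\cdot\,;\epsilon\pm\delta,n\pm\delta)$, so that $h^+\le h\le h^-$.

\begin{lemma}\label{lem:shift}
For all small $\delta$ and all $n$, we have $h^-(z)-h^+(z)\le C_z\delta h(z)$, and $h^-\le Cg$ on $S$.
\end{lemma}

\begin{proof}
Let $x_*$ be the point of level $\epsilon+1$ with equal coordinates. We claim that, for $a\in[\epsilon/2,\epsilon]$, $b\ge3$ and small $s>0$,
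\begin{equation}\label{scale}
p(x_*;(1+s)a,(1+s)b)\ge(1-Csb)\,p(x_*;a,b).
\end{equation}
By Brownian scaling, the left side is the probability for the levels $a,b$, the drift $(1+s)\theta$ and the starting point $x_*/(1+s)$. Moving the starting point to $x_*$ changes it by a factor $1+O(s)$, by the interior gradient estimate for positive harmonic functions.

Let $\sigma$ be the exit time from the slab $(a,b)$, and let $\Xi=\sigma+|X(\sigma)|$. By Girsanov's theorem and Jensen's inequality, changing the drift from $\theta$ to $(1+s)\theta$ multiplies the probability by at least
\[
\exp\big(-Cs\,\EE_{x_*}[\Xi\mid\|Z(\sigma)\|=b]\big).
\]
Under Assumption \ref{ass}(ii), the hitting time $T$ of some compact set satisfies $\EE_xe^{cT}\le Ce^{C|x|}$; see \cite[Section 4]{BL}, which builds on \cite{DW}. By steering and repeated trials, the hitting time of level $\epsilon/2$ from $x_*$ has an exponential moment. Hence $\EE_{x_*}e^{c\Xi}\le C$. The conditioning event has probability at least $e^{-Cb}$, by steering. By Jensen's inequality, the conditional mean of $\Xi$ is therefore at most $Cb$. This proves \eqref{scale}.

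The function $p$ is nonincreasing in both levels. Taking $1+s=(n+\delta)/(n-\delta)$ in \eqref{scale} gives
\begin{equation}\label{top}
h^-(x_*)-p(x_*;\epsilon-\delta,n+\delta)\le C\delta h^-(x_*).
\end{equation}
Taking $1+s=(\epsilon+\delta)/(\epsilon-\delta)$ gives $p(x;\epsilon-\delta,3)-p(x;\epsilon+\delta,3)\le C\delta$ at $x=x_*$. By Lemma \ref{lem:H}(i), this holds on all of level $\epsilon+1$.

Consider successive trials that start on level $\epsilon+1$ and end on level $3$ or $\epsilon-\delta$. Each visits level $\epsilon+\delta$ with probability at least $c$. By the bound just proved, the first trial that does so ends on level $3$ with probability at most $C\delta$. On level $3$ we have $h^-\le Ch^-(x_*)$. Therefore
\[
p(x_*;\epsilon-\delta,n+\delta)-h^+(x_*)\le C\delta h^-(x_*).
\]
Together with \eqref{top}, this gives $h^-(x_*)-h^+(x_*)\le C\delta h(x_*)$ for small $\delta$.

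The function $h^--h^+$ is nonnegative and harmonic in the slab $(\epsilon+\delta,n-\delta)$, so a Harnack chain transfers this bound to $z$. Finally, $h^-\le Ch^-(x_*)\le Cg$ up to level $\epsilon+1$, and $h^-\le1\le Cg$ from level $n-1$ on. Both functions are harmonic in between, so $h^-\le Cg$ everywhere.
\end{proof}

We now rescale time by $\Delta$ and space by $\sqrt\Delta$, keeping the same symbols. The scheme then has step $1$, and the drift becomes $\sqrt\Delta\,\theta$, which is bounded. Let
\[
\xi_k=\max_{k-1\le t\le k}\sum_i|Z_i(t)-Z_i^\Delta(k)| .
\]
Let $\chi:S\to[1/2,1]$ be Borel and equal to $1/2$ outside a bounded set. For an arbitrary starting point $x_0$, define
\[
\mathcal Kf(x)=\chi(x)\EE_xf(Z(1)),\qquad\pi_k=\prod_{j<k}\chi(Z(j)),\qquad\mu(f)=\sum_{k\ge0}\EE_{x_0}[\pi_kf(Z(k))].
\]
By steering, $\mu(1)$ is a bounded function of $x_0$. For bounded $f$ we have $\mu(f-\mathcal Kf)=f(x_0)$.

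Let $\mathcal H(H)$ be the set of bounded positive Borel functions with $f(x)\le Hf(x')$ for $|x-x'|\le1$. Suppose that every point of a set $V$ is within distance $l$ of the center of a ball $U(y,1/2)\subset V'$. Since $\mu\ge\mu\mathcal K^k$ for all $k$, steering gives
\begin{equation}\label{spread}
\mu(f1_V)\le C_H^{\,l+1}\mu(f1_{V'}),\qquad f\in\mathcal H(H).
\end{equation}

The next lemma says that the discretization error has Gaussian tails wherever the process is found, however unlikely that position may be.

\begin{lemma}\label{lem:green}
There is $c_1>0$ such that, for every $H$ and every $f\in\mathcal H(H)$,
\[
\sum_{k\ge1}\EE_{x_0}\big[\pi_ke^{c_1\xi_k^2}f(Z(k))\big]\le C_H\,\mu(f).
\]
The constants do not depend on $\chi$ or $x_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a recursion for the error.} Choose $v>0$ and $\rho\in(0,1)$ with $|Q|v\le\rho v$. Let $\omega_j$ be the oscillation of the driving path on $[j-1,j]$, and put
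\[
e(k)=Y(k)-Y^\Delta(k),\quad D_k=\max_i|e_i(k)|/v_i,\quad\Gamma_i(j,k)=Z_i(j)+Y_i(k)-Y_i(j).
\]
The one-dimensional reflection formula for $Y_i^\Delta$ gives
\[
e_i(k)=\min\Big\{Y_i(k),\ \min_{0\le j\le k}\big[\Gamma_i(j,k)+(Qe(j))_i\big]\Big\}.
\]
Suppose that $D_k>0$, and let $i$ attain the maximum in $D_k$. If $e_i(k)<0$, let $j$ attain the inner minimum; then $j\ge1$. If $e_i(k)>0$, let $[j-1,j]$ be the last step up to time $k$ in which $Y_i$ increases; then $\Gamma_i(j,k)=Z_i(j)\le C\omega_j$. In both cases,
\begin{equation}\label{rec}
D_k+c\Gamma_i(j,k)\le\rho D_j+(1-\rho)C_2\omega_j .
\end{equation}
In particular $D_k\le C_2\max_{j\le k}\omega_j$.

Put $F_k=e^{\beta D_k^2}$ and $\Omega_j=e^{\beta C_2^2\omega_j^2}$, with $\beta>0$ so small that $\EE\Omega_j^2\le C$. Squaring \eqref{rec} and using convexity gives $F_k\le e^{-c\Gamma_i(j,k)^2}F_j^\rho\Omega_j^{1-\rho}$. By Young's inequality, for all $\Lambda\ge1$ and $s>0$,
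\begin{equation}\label{recF}
F_k\le1+C_\Lambda\sum_{i=1}^d\sum_{j=1}^k(sF_j+C_s\Omega_j)\,e^{-\Lambda Z_i(j)}e^{-(Y_i(k)-Y_i(j))}.
\end{equation}

\emph{Step 2: a last exit estimate.} Fix $i$. Let $T_iu(x)=\EE_x[e^{-Y_i(1)}u(Z(1))]$, and define
\[
u_i=\sum_{l\ge0}(\chi T_i)^lf,\qquad w_i=T_iu_i .
\]
These functions are bounded, and $u_i=f+\chi w_i\ge w_i/2$.

Since $R$ is invertible, $Y_i(t)$ is a linear function of the difference between $Z(t)$ and the driving path. By Girsanov's theorem, $T_i$ is therefore a constant times the time-one kernel of an SRBM with another bounded drift, conjugated by a fixed exponential function. Lemma \ref{lem:H}(i) gives $T_iu_i(x)\le CT_i^2u_i(x')$ for $|x-x'|\le1$. As $T_iw_i\le2w_i$, we get $w_i\in\mathcal H(H_0)$ for a constant $H_0$ that does not depend on $f$ or $H$.

Next,
\[
u_i(x)-\mathcal Ku_i(x)=f(x)-\chi(x)\EE_x\big[(1-e^{-Y_i(1)})u_i(Z(1))\big].
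\]
If $x_i\le1$, then with probability at least $c$ we have $Y_i(1)\ge c$ and $|Z(1)-x|\le C$. To see this, steer close to a point of face $i$ that is away from the other faces, and then let $X_i$ decrease. So the subtracted term is at least $cw_i(x)1\{x_i\le1\}$. Since $\mu(u_i-\mathcal Ku_i)\ge0$, it follows that $\mu(w_i1\{x_i\le1\})\le C\mu(f)$. By \eqref{spread}, for a constant $\Lambda$ determined by $H_0$,
\[
\mu(e^{-\Lambda x_i}w_i)\le C\mu(f).
\]

\emph{Step 3: conclusion.} We may assume that $H\ge H_0e^\Lambda$. Then $f'=\sum_i(f+e^{-\Lambda x_i}w_i)$ belongs to $\mathcal H(H)$, dominates $\sum_ie^{-\Lambda x_i}u_i$, and satisfies $\mu(f')\le C\mu(f)$. Also, conditioning at time $j-1$ and using \eqref{osc}, we have for every $f\in\mathcal H(H)$
\begin{equation}\label{Om}
\sum_{j\ge1}\EE[\pi_j\Omega_jf(Z(j))]\le C_H\mu(f).
\end{equation}

Let $\Theta_T$ be the supremum over $f\in\mathcal H(H)$ of $\sum_{k\le T}\EE[\pi_kF_kf(Z(k))]/\mu(f)$. It is finite for each $T$, because $F_k\le\max_{j\le k}\Omega_j$ for $k\ge1$ and $\mu(f)\ge f(x_0)$. Multiply \eqref{recF} by $\pi_kf(Z(k))$, sum over $k\le T$, and use the Markov property at time $j$. This gives
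\[
\Theta_T\le1+Cs\Theta_T+C_{s,H}.
\]
For small $s$ we obtain $\Theta_T\le C_H$, uniformly in $T$. Finally, $\xi_k\le C(D_k+\omega_k)$, so $e^{c_1\xi_k^2}\le F_k+\Omega_k$ for small $c_1$. The lemma follows from this and \eqref{Om}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unif}]
In the new units, the two levels are $a=\epsilon/\sqrt\Delta$ and $b=n/\sqrt\Delta$. Let $\ell=C_3\sqrt{\log(1/\Delta)}$, where $C_3$ is chosen below, and take $\delta=\ell\sqrt\Delta$ in Lemma \ref{lem:shift}. Then $h^\pm$ correspond to the levels $a\pm\ell$ and $b\pm\ell$. Let $V'$ be the complement of the slab $(a-\ell,b+\ell)$. Take $\chi=1/2$ on $V'$ and $\chi=1$ elsewhere, and start both processes at an arbitrary $x_0\in O$.

Let $\varrho(x)$ be the distance from $\|x\|$ to $\{a,b\}$, and let $f=ge^{-\Lambda'\varrho}$ for a large constant $\Lambda'$. By Lemma \ref{lem:g}(i), $g\in\mathcal H(C)$. Hence $f\in\mathcal H(H)$ for a constant $H$, and \eqref{spread}, applied to $g$, gives
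\[
\mu(f)\le e^{C\ell}\mu(g1_{V'}).
\]
In the new units, Lemma \ref{lem:g} gives $|g(x')-g(x)|\le C\Delta^{\alpha'/2}e^{C|x-x'|}g(x)$. The process $g(Z)$ is a martingale until the level hits $a$ or $b$. From $x$, this happens before time $1$ with probability at most $Ce^{-c\varrho(x)^2}$. By the Cauchy--Schwarz inequality, $\EE_xg(Z(1))\le g(x)+C\Delta^{\alpha'/2}f(x)$. Therefore
\[
g(x_0)=\mu(g-\mathcal Kg)\ge\tfrac12\mu(g1_{V'})-C\Delta^{\alpha'/2}\mu(f).
\]
Since $e^{C\ell}=\Delta^{-o(1)}$, we conclude that $\mu(f)\le4e^{C\ell}g(x_0)$ for small $\Delta$.

Let $\zeta$ be the first $k\ge1$ with $\xi_k>\ell$ and $\varrho(Z(k))\le2\xi_k$. For each $k<\zeta$, at least one of the following holds:
\begin{itemize}
\item $\xi_k\le\ell$;
\item $Z^\Delta(k)$ and the whole path of $Z$ on $[k-1,k]$ lie strictly on the same side of level $a$, and strictly on the same side of level $b$.
\end{itemize}
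Hence $Z$ stays in the slab $(a-\ell,b+\ell)$ up to time $(\zeta\wedge\tau^\Delta)-1$, and $\pi_\zeta=1$ on $\{\zeta\le\tau^\Delta\}$. By the definition of $\zeta$,
\[
e^{C\xi_\zeta}g(Z(\zeta))\le Ce^{-c_1\ell^2/2}e^{c_1\xi_\zeta^2}f(Z(\zeta)).
\]
So Lemma \ref{lem:green} gives, for large $C_3$ and small $\Delta$,
\begin{equation}\label{bad}
\EE\big[e^{C\xi_\zeta}g(Z(\zeta));\ \zeta\le\tau^\Delta\big]\le Ce^{C\ell-c_1\ell^2/2}g(x_0)\le\Delta g(x_0).
\end{equation}

\emph{Upper bound.} Let $\Psi=\sup_S p_n^\Delta/g$, which is at most $1/h_*$. If $\tau^\Delta<\zeta$ and the scheme exits at the top, then $Z$ reaches level $b-\ell$ before level $a-\ell$. On $\{\zeta\le\tau^\Delta\}$, use the Markov property of the scheme at $\zeta$, Lemma \ref{lem:g}(i) and \eqref{bad}. This gives
\[
p_n^\Delta(x_0)\le h^-(x_0)+C\Psi\Delta g(x_0).
\]
Since $x_0$ is arbitrary and $h^-\le Cg$, we get $\Psi\le C+C\Delta\Psi$. Thus $\Psi\le C$ for small $\Delta$.

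\emph{Lower bound.} Let $E$ be the event that $Z$ reaches level $b+\ell$ before its level is at most $a+\ell$. If $\tau^\Delta<\zeta$ and the scheme exits at the bottom, then $E$ fails. On $\{\zeta\le\tau^\Delta\}$, the process $Z$ has not reached level $b+\ell$ by time $\zeta-1$. So the conditional probability of $E$ at time $\zeta$ is at most
\[
\max_{\zeta-1\le t\le\zeta}h(Z(t))\le Ce^{C\xi_\zeta}g(Z(\zeta)).
\]
Since $\tau^\Delta<\infty$ almost surely, \eqref{bad} gives $h^+(x_0)\le p^\Delta_n(x_0)+C\Delta g(x_0)$.

In the original units, the two bounds give $|p^\Delta_n(z)-h(z)|\le h^-(z)-h^+(z)+C\Delta g(z)$. By Lemmas \ref{lem:g} and \ref{lem:shift}, this is at most $C_z\sqrt{\Delta\log(1/\Delta)}\,h(z)$. None of the constants depends on $n$.
\end{proof}

\subsection{Proofs for Section \ref{sec:alg}}

\begin{proof}[Proof of Theorem \ref{th:alg}]
Functions in $\mathcal F$ are constant on $A$ and on $B_n$, so we may treat these sets as single states. Let $\bar P(x,\cdot)=\EE\tilde P(x,\cdot)$ be the law of one rounded endpoint. For $f\in\mathcal F_x$, rounding changes the expectation of $f$ by at most $C\Delta^{\alpha'}$, by \eqref{osc}. By Lemma \ref{lem:acc}, $\bar P$ is therefore $C\Delta^\eta$-accurate for some $\eta\in(0,1/2]$.

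For all $f\in\mathcal F_x$ simultaneously, $|\tilde Pf(x)-\bar Pf(x)|$ is at most
\[
W_x=\sum_{y\in S_0\cup\{A,B_n\}}e^{\lambda\operatorname{dist}(x,y)}\,|\tilde P(x,y)-\bar P(x,y)| .
\]
Each $\tilde P(x,y)$ has variance at most $\bar P(x,y)/N$. By the Cauchy--Schwarz inequality and \eqref{osc},
\[
\EE W_x\le\Big(\frac{M+2}{N}\sum_ye^{2\lambda\operatorname{dist}(x,y)}\bar P(x,y)\Big)^{1/2}\le C\sqrt{M/N}.
\]
Since $N=M^3/\Delta^2$, we have $\EE\sum_xW_x\le C\Delta$. By Markov's inequality, $\tilde P$ is $C\Delta^\eta$-accurate with probability at least $3/4$.

On that event Proposition \ref{prop:robust} applies, if $C_0$ is large. The chain is absorbed from every state, so the linear system is nonsingular and $s(z)=\tilde h(z)$. Moreover $|s(z)/p_n(z)-1|\le\delta/2$. By Hoeffding's inequality, the median satisfies the same bound except with probability $e^{-J/8}$. Every run returns a number in $[0,1]$, and $p_n(z)\ge e^{-C_zn}$. Hence, for large $C_0$,
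\[
\EE\big[(s_n/p_n(z)-1)^2\big]\le\delta^2/4+e^{2C_zn-J/8}\le\delta^2 .
\]

Finally, $M\le C(n/\Delta)^d$. A run uses at most $MN/\Delta$ steps of \eqref{euler} and $CM^3$ further operations to solve the linear system. The total cost is at most $CJ(n/\Delta)^{4d}\Delta^{-3}\le C(n/\delta)^C$.
\end{proof}

\end{document}
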